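# Non-negative Elastic Net Decoding from a Dense Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative elastic net (NNN) decoding retrieves documents by reconstructing the query from the whole corpus, and it can reproduce every success of dense retrieval. We ask the converse question: if the corpus can be reached only through a dense retriever, how many calls does joint decoding take? We answer it up to absolute constants for $N$ random document embeddings, when every query composed of $k$ documents with comparable weights must be handled. Alternating dense retrieval with NNN decoding succeeds after $T$ calls in dimension of order
$$k\log N\,\bigl(1+k^{1/(2T-1)}/T\bigr).$$
No method does better, whatever vectors it submits and however it processes the answers. In particular, reranking one shortlist needs dimension $k^2\log N$, as plain dense retrieval does, while a second call lowers this to $k^{4/3}\log N$. When the weights are equal, a different law holds: the optimal dimension is of order $k^{1+1/(2^T-1)}\log N$, and it is attained by rounding the NNN coefficients.

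## 1 Introduction

A dense retriever is usually deployed as an index, which takes a vector and returns the documents having the largest inner products with it. Okajima et al. (2026) propose to replace this scoring rule by NNN decoding, which writes the query as a sparse non-negative combination of document embeddings. They prove that, with suitable hyperparameters, it handles every query that dense retrieval handles. However, each iteration of their solver reads the entire corpus, and they leave the removal of these passes to future work.

The obvious remedy is to retrieve a shortlist and decode on it. One may also submit the residual to the index and repeat. This raises a converse to their theorem: **how many dense retrieval calls are needed to obtain the benefit of joint decoding?**

We measure the benefit by the embedding dimension needed to retrieve every set of $k$ documents from a combination of their embeddings. One inner-product ranking achieves this in dimension $O(k^2\log N)$, and $\ell_1$ decoding over the whole corpus achieves it in dimension $O(k\log N)$. We determine the trade-off between these two ends for random corpora. The table gives the dimension divided by $\log N$, up to constants.

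| Calls $T$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Upper bound from Subspace Pursuit | $k^2$ | $k^{3/2}$ | $k^{4/3}$ | $k^{5/4}$ |
| **Optimal, comparable weights** | $k^2$ | $k^{4/3}$ | $k^{6/5}$ | $k^{8/7}$ |
| **Optimal, equal weights** | $k^2$ | $k^{4/3}$ | $k^{8/7}$ | $k^{16/15}$ |

### 1.1 Contributions

1. We show that NNN decoding on a working set of at most $2k$ documents attains the exponent $1+1/(2T-1)$. One pair of hyperparameters serves all queries, and bounded noise is allowed (Theorem 1).
2. We prove a matching lower bound for all adaptive schemes, uniformly in $T$. It holds for shortlists as long as $N^{1/3}$, and loses only a logarithmic factor if each round contains polynomially many parallel calls (Theorem 2).
3. For equal weights, we prove matching upper and lower bounds with exponent $1+1/(2^T-1)$ (Theorem 3).

### 1.2 Related Works

**Dimension of retrieval models.** Weller et al. (2025) and Bangachev et al. (2026) ask when all $k$-subsets are retrievable if each query vector may be designed with knowledge of the corpus and the answer. Our queries are combinations of the relevant embeddings, which is the model behind NNN decoding. For such inputs, Garg et al. (2026) show that linear decoding needs dimension $\Omega(k^2\log(N/k)/\log k)$ for every embedding, and that $O(k^2\log N)$ suffices. This is the closest analogue of our case $T=1$. Unrestricted decoding needs only $O(k\log N)$ dimensions (Candès et al., 2006).

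**Greedy pursuit.** Our algorithm is a non-negative, penalized form of stagewise pursuit (Donoho et al., 2012). Dhillon et al. (2011) and Jain et al. (2011) implement greedy steps by nearest neighbor search. The closest guarantees are those of Subspace Pursuit (Dai and Milenkovic, 2009) and CoSaMP (Needell and Tropp, 2009). There the error contracts by $O(\delta)$ per iteration, where $\delta$ is a restricted isometry constant. This gives dimension $O(k^{1+1/T}\log N)$ for $T$ iterations. We obtain a contraction of order $\delta^2$ or better after the first call, and prove that the resulting trade-off is optimal.

**Lower bounds on adaptivity.** We know of no published lower bound on this trade-off for $T\ge2$ that covers arbitrary algorithms. Adaptive sparse recovery (Indyk et al., 2011) counts rounds of new measurements, whereas our query is fixed. Our hard instance borrows the tridiagonal chain of Nesterov (2004) and the idea of revealing one layer per round from Nemirovski (1994). It is placed inside a random corpus by a soft-covering argument (see Cuff, 2013). Doubly exponential error decay after rounding has a precedent in associative memories (Komlós and Paturi, 1988).

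### 1.3 Preliminaries

Write $[N]=\{1,\dots,N\}$ and $\ell=\log N$, with $N\ge3$ and natural logarithms. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Subscripts by sets select coordinates or submatrices. A *random corpus* is a matrix $U=[u_1,\dots,u_N]$ whose columns are independent and uniform on $\mathbb S^{d-1}$.

## 2 Theoretical Analysis

This section defines the access model and states the three theorems with proof outlines. Complete proofs are in Appendix A.

### 2.1 Retrieval schemes and their queries

**Queries.** Let $S\subseteq[N]$ with $|S|=k$. A *weighted query* for $S$ is a vector
$$v=Ux+\xi,\qquad \operatorname{supp}(x)=S,\qquad x_i\in[1,2]\ \ (i\in S),\qquad \|\xi\|\le 1/20 .$$
It is *unweighted* if $x_i=1$ on $S$. We do not normalize $v$, so its scale is known.

**Dense retrieval calls.** A *call* of depth $M$ submits a nonzero *probe* $r\in\mathbb R^d$. It returns the indices and embeddings of the $M$ documents with the largest scores $u_j^\top r$, with ties broken by index.

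A *$(T,q,M)$-scheme* receives $v$ and runs $T$ rounds, each consisting of $q$ calls of depth $M$. Its probes are arbitrary, possibly randomized, functions of $v$ and the answers from earlier rounds. It has no other access to the corpus, and it can output only documents that some call returned.

**Iterated NNN decoding.** Fix $\lambda_1,\lambda_2\in[0,1/(100\sqrt k)]$. Start with $W_0=\emptyset$, $w_0=0$ and $r_0=v$. For $t=1,\dots,T$:

1. Make one call of depth $2k$ with probe $r_{t-1}$, skipping it if $r_{t-1}=0$. Obtain $W_t$ by adding to $W_{t-1}$ the returned documents whose score exceeds $1/2$.
2. Decode on the working set:
$$w_t=\operatorname*{arg\,min}_{w\ge0,\ \operatorname{supp}(w)\subseteq W_t}\ \tfrac12\|Uw-v\|^2+\lambda_1\|w\|_1+\tfrac{\lambda_2}{2}\|w\|^2 .$$
3. Set $r_t=v-Uw_t$.

The output is the set of the $k$ largest coefficients of $w_T$. The *rounded* variant sets $r_t=v-U\hat w_t$ in step 3, where $\hat w_t$ is the indicator vector of $\{j:w_{t,j}>1/2\}$. It outputs $\operatorname{supp}(\hat w_T)$.

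### 2.2 Main result

There are absolute constants $C,c>0$ for which the following hold for all $T\ge1$.

**Theorem 1.** *Suppose that*
$$d\ge Ck\ell\,\bigl(1+k^{1/(2T-1)}/T\bigr).$$
*With probability at least $1-2/N$ over a random corpus, iterated NNN decoding outputs $S$ for every $S$ of size $k$ and every weighted query for $S$.*

**Theorem 2.** *Suppose that $k,q\le N^{1/6}$, $M\le N^{1/3}$, and*
$$k\ell\le d\le c\,\frac{k\ell}{T}\Bigl(\frac{k}{\log 2q}\Bigr)^{1/(2T-1)}.$$
*There is a joint distribution of a random corpus, a set $S$ and a weighted query for $S$ with the following property. For every $(T,q,M)$-scheme, with probability at least $0.9$, some document of $S$ is returned by none of the calls.*

**Theorem 3.** *For unweighted queries:*

*(a) The conclusion of Theorem 1 holds for the rounded variant if $d\ge Ck^{1+1/(2^T-1)}\ell$.*

*(b) The conclusion of Theorem 2 holds if $k,q\le N^{1/6}$, $M\le N^{1/3}$ and $k\ell\le d\le c\,k^{1+1/(2^T-1)}\ell$.*

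*Proof outline of Theorems 1 and 3(a).* Let $D\asymp d/\ell$, and suppose that $h$ relevant documents are still missing. Their direct contribution to the residual can corrupt $O(h^2/D)$ scores. They also bias the fitted coefficients. This second effect passes twice through the off-diagonal part of the Gram matrix and corrupts $O((k/D)^2h)$ scores. Rounding removes the second effect.

Without rounding, the error directions of different rounds are nearly orthogonal. They must share a fixed budget of correlation, and this gives the factor $1/T$.

*Proof outline of Theorems 2 and 3(b).* We plant layers $A_0,\dots,A_T$ of relevant documents, correlated so that the earlier layers cancel every trace of the later ones in the query. A scheme then uncovers one layer per round and never reaches $A_T$.

For weighted queries we insert *masks* between the layers. A mask is a group of relevant documents whose weights are perturbed by secret signs, and it lets the layers shrink geometrically rather than doubly exponentially. The planted corpus is statistically indistinguishable from a random one.

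### 2.3 Discussion of the result

We consider $d\ge k\ell$ and the parameter ranges of Theorem 2.

**Reranking is not enough.** With $q=1$, Theorems 1 and 2 match up to constants for every $T$. The case $T=1$ covers every reranker applied to one shortlist. Even a shortlist of length $N^{1/3}$ requires $d=\Omega(k^2\ell)$, and at that order plain top-$k$ retrieval already succeeds by incoherence. The gain of joint decoding therefore comes from returning to the index.

**The number of calls at the smallest dimension.** Let $d$ be a large constant multiple of $k\ell$. The optimal number of calls is then $\Theta(\log k/\log\log k)$ for weighted queries and $\Theta(\log\log k)$ for unweighted ones. The hard weighted queries are noise-free and have all weights in $[1.47,1.51]$. Thus a small uncertainty in the weights separates the two laws.

## 3 Elastic net decoding with an index: inference

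**Inference cost.** The proof of Theorem 1 shows that $|W_t|\le2k$ and that the Gram matrix of $W_t$ has its eigenvalues in $[0.99,1.01]$. Outside the index, each round solves one small, well-conditioned problem whose size does not depend on $N$. By comparison, FISTA on the full corpus uses a step size of at most $1/\|U^\top U\|\le d/N$.

**Unrolled FISTA.** Consider FISTA started at zero, with step sizes fixed in advance, whose iterates have at most $M/3$ nonzero entries. A document outside the supports of the last two iterates enters only if its inner product with the current residual exceeds $\lambda_1$. At most $M$ documents have such a score, so one call of depth $M$ simulates one iteration. Theorem 2 therefore also limits these solvers.

## 4 Conclusion

On random corpora, NNN decoding can be run through a dense index, and alternating the two is an optimal use of the calls. The exponent of $k$ in the required dimension is $1+1/(2T-1)$ for comparable weights and $1+1/(2^T-1)$ for equal weights.

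**Limitations and future directions.** The results concern exact indices and success on all queries. A query drawn independently of the corpus needs only one call in dimension $O(k\ell)$ (compare Fletcher et al., 2009). The lower bounds cannot hold for all embeddings: with sparse non-negative embeddings from list-disjunct matrices (Indyk et al., 2010), one call suffices for noise-free queries. They also do not cover query encoders trained on the corpus. For parallel calls, a factor $(\log2q)^{1/(2T-1)}$ separates Theorems 1 and 2. The constants are not optimized, and we report no experiments.

## A Proofs

**Setup.** Put $E=U^\top U-I$, $D=d/(1700\ell)$ and $\eta=k/D$. We take $C=2\cdot10^8$, so that $\eta\le10^{-5}$ in Sections A.1–A.3.

### A.1 Two lemmas for the upper bounds

The first lemma strengthens the restricted isometry property by controlling $\ell$ directions at once.

**Lemma 1.** *With probability at least $1-2/N$, every $J\subseteq[N]$ with $|J|\le3k$ and every matrix $Z$ with $|J|$ rows and at most $\ell$ columns satisfy*
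$$\|E_{JJ}Z\|_F\le\sqrt{|J|/D}\;\|Z\|.\tag{1}$$

*Proof.* Fix $J$ of size $m$ and an $m\times m$ matrix $X$ with $\|X\|_F=1$. Let $X'$ be the symmetric part of $X$ with its diagonal set to zero. Its eigenvalues $\mu_a$ satisfy $\sum\mu_a=0$ and $\sum\mu_a^2\le1$.

Write $u_i=g_i/\|g_i\|$ with $g_i$ standard Gaussian, and put $Y=\sum_{i,j}X'_{ij}g_i^\top g_j$. Then $\mathbb E[Y\mid U]=\kappa\langle E_{JJ},X\rangle$, where $\kappa=(\mathbb E\|g_1\|)^2\ge d/2$. For $0\le\theta\le1/4$,
$$\mathbb Ee^{\theta Y}=\prod_a(1-2\theta\mu_a)^{-d/2}\le e^{2d\theta^2}.$$
Jensen's and Markov's inequalities with $\theta=t/8$ give
$$\Pr(\langle E_{JJ},X\rangle>t)\le e^{-dt^2/32}\qquad(0\le t\le2).$$

The $m\times m$ matrices of rank at most $s$ and unit Frobenius norm have a $1/4$-net of size at most $36^{(2m+1)s}$ (Candès and Plan, 2011, Lemma 3.1). For $s=\lfloor\ell\rfloor$ this is at most $e^{11m\ell}$. The difference between a matrix and its net point is a sum of two matrices of rank at most $s$, each of Frobenius norm at most $1/4$. Hence the supremum of $\langle E_{JJ},X\rangle$ over the class is at most twice its maximum over the net.

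Take $t^2=416m\ell/d$. A union bound over the net, the sets $J$ and the sizes $m$ has total probability at most $\sum_{m\ge1}N^{-m}\le2/N$. Outside this event the supremum is at most $2t\le\sqrt{m/D}$. Finally,
$$\|E_{JJ}Z\|_F=\sup_{\|Z'\|_F=1}\langle E_{JJ},Z'Z^\top\rangle,$$
and $Z'Z^\top$ has rank at most $s$ and Frobenius norm at most $\|Z\|$. ∎

Assume (1) through Section A.3. Taking one column gives $\|E_{JJ}\|\le\sqrt{|J|/D}$. So the Gram matrix of any set of at most $3k$ documents has its eigenvalues in $[0.99,1.01]$.

**Lemma 2.** *Let $|W\cup S|\le2k$. Let $w$ be the NNN solution on $W$, and let $\bar w$ minimize $\|U(x-\bar w)\|$ over non-negative vectors supported in $W$. Then*
$$\|w-\bar w\|\le0.1,\qquad\|U(w-\bar w)\|\le0.1,\qquad\|x-\bar w\|^2\le5\,|S\setminus W|.$$

*Proof.* Put $\Delta=w-\bar w$. Adding the variational inequalities of the two problems gives
$$\|U\Delta\|^2+\lambda_2\|\Delta\|^2\le\xi^\top U\Delta-\lambda_1\mathbf 1^\top\Delta-\lambda_2\bar w^\top\Delta .$$
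The vector $U\bar w$ is the projection of $Ux$ onto a convex cone, so $\|U\bar w\|\le\|Ux\|$ and $\|\bar w\|\le2.1\sqrt k$. The right side is therefore at most $0.05\|U\Delta\|+0.036\|\Delta\|$. Since $\|\Delta\|\le1.01\|U\Delta\|$, the first two claims follow.

The restriction of $x$ to $W$ is feasible, so $\|U(x-\bar w)\|^2\le1.01\cdot4|S\setminus W|$. This gives the third claim. ∎

### A.2 Proof of Theorem 1

Let $\bar w_t$ be the vector of Lemma 2 for $W_t$. Define
$$e_t=x-\bar w_t,\qquad P_t=\operatorname{supp}(\bar w_t),\qquad H_t=S\setminus P_t,\qquad B_{t+1}=\{j\notin P_t:|(Ee_t)_j|\ge1/4\}.$$
Write $h_t=|H_t|$ and $b_t=|B_t|$, so that $h_0=k$.

*Step 1: geometric decay.* We prove by induction on $t\ge0$ that
$$b_{t+1}\le432\eta h_t,\qquad W_{t+1}\subseteq W_t\cup S\cup B_{t+1},\qquad S\setminus W_{t+1}\subseteq B_{t+1},\qquad h_{t+1}\le5b_{t+1}.\tag{2}$$
These relations give $b_1\le k/16$ and make both $b_t$ and $h_t$ shrink by a factor of at least $16$ per round. The induction hypothesis therefore gives $|W_t\cup S|\le2k$.

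Drop the index $t$ from $e,P,H,h$. The vector $e$ is supported on $P\cup H$ and equals $x$ on $H$. Optimality of $\bar w_t$ gives $U_P^\top Ue=0$, so
$$e_P=-(U_P^\top U_P)^{-1}E_{PH}x_H,\qquad\|e_P\|\le2\|E_{PH}x_H\|,\qquad\|e\|\le3\sqrt h.\tag{3}$$
Any $B\subseteq B_{t+1}$ with $|B|\le k$ satisfies $|B|/16\le\|(Ee)_B\|^2\le3\eta\cdot9h$. Thus $|B|\le432\eta h<k$, which proves the first claim of (2).

By Lemma 2, $\|r_t-Ue\|\le0.15$. Moreover, $u_j^\top Ue$ equals $0$ for $j\in P$ and equals $x_j+(Ee)_j$ otherwise. So the score $u_j^\top r_t$ is above $1/2$ on $H\setminus B_{t+1}$, and it is below $1/2$ outside $S\cup B_{t+1}$. At most $2k$ documents score above $1/2$, and the call returns all of them. This proves both inclusions.

Lemma 2 now gives $h_{t+1}\le\|e_{t+1}\|^2\le5b_{t+1}$, which completes the induction.

*Step 2: the rounds share one budget.* Suppose that $b_T\ge1$. Then $b_1,\dots,b_T$ and $h_1,\dots,h_{T-1}$ are positive. Also $16^T\le k$, so $T\le\ell$. The set $J=S\cup B_1\cup\dots\cup B_T$ has at most $2k$ elements and contains every $P_t$.

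For $1\le t\le T$, let $s_t$ be supported on $B_t$ with entries $\operatorname{sign}((Ee_{t-1})_j)/\sqrt{b_t}$. For $1\le t<T$, let $z_t$ be the restriction of $x/\sqrt{h_t}$ to $H_t$. Regard these as vectors in $\mathbb R^J$. Their supports shrink geometrically, so
$$|s_t^\top s_{t'}|\le4^{-|t-t'|},\qquad|z_t^\top z_{t'}|\le4\cdot4^{-|t-t'|}.$$
The matrices with columns $s_t$ and $z_t$ therefore have squared operator norms at most $5/3$ and $20/3$. Put $\phi_t=\|E_{JJ}s_t\|$ and $\psi_t=\|E_{JJ}z_t\|$. By (1) and Cauchy–Schwarz,
$$\sum_{t=1}^{T-1}\phi_{t+1}\psi_t\le2\eta\sqrt{\tfrac53\cdot\tfrac{20}3}\le7\eta.\tag{4}$$

*Step 3: the contraction factors.* For $1\le t<T$, split $e_t$ into its parts on $H_t$ and $P_t$. Apply (1) on $B_{t+1}\cup H_t$, which has at most $2h_t$ elements, to the first part. Apply (3) to the second part. This gives
$$\tfrac14\sqrt{b_{t+1}}\le s_{t+1}^\top Ee_t\le2\sqrt{h_t}\sqrt{2h_t/D}+2\sqrt{h_t}\,\phi_{t+1}\psi_t .$$
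Since $h_t\le5b_t$,
$$\sqrt{b_{t+1}/b_t}\le18\bigl(\sqrt{2h_t/D}+\phi_{t+1}\psi_t\bigr).$$
From $h_1\le2160\eta k$ and geometric decay, $\sum_{t\ge1}\sqrt{2h_t/D}\le88\eta$. Together with (4), the $T-1$ ratios above have sum at most $2000\eta$. The inequality of arithmetic and geometric means gives
$$b_T\le432\eta k\Bigl(\frac{2000\eta}{T-1}\Bigr)^{2T-2}\le k\Bigl(\frac{3200\eta}{T}\Bigr)^{2T-1}.$$
Here we used $(T/(T-1))^{2T-2}\le e^2$ and $T\le2^{T-1}$. For $T=1$ the final bound follows directly from (2).

The hypothesis on $d$ makes the right side smaller than $1$, a contradiction. Hence $b_T=0$, so $S\subseteq W_T$ and $\bar w_T=x$. Lemma 2 gives $\|w_T-x\|\le0.1$, and the $k$ largest coefficients are those of $S$. ∎

### A.3 Proof of Theorem 3(a)

Now put $e_t=x-\hat w_t\in\{-1,0,1\}^N$, $h_t=\|e_t\|^2$ and $B_{t+1}=\{j:|(Ee_t)_j|\ge1/4\}$. We argue by induction, assuming $h_t\le k$ and $|W_t\cup S|\le2k$.

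If $h_t=0$, then $B_{t+1}$ is empty. Otherwise, every $B\subseteq B_{t+1}$ with $|B|\le h_t$ satisfies $|B|/16\le2h_t^2/D$, by (1) on $B\cup\operatorname{supp}(e_t)$. Since $32h_t^2/D<h_t$, in both cases
$$b_{t+1}\le32h_t^2/D\le h_t/16 .$$

The score of document $j$ is $e_{t,j}+(Ee_t)_j+u_j^\top\xi$. We have $e_{t,j}=1$ on $S\setminus W_t$ and $e_{t,j}\le0$ outside $S$. The two inclusions in (2) follow as before.

Lemma 2 gives $\|x-w_{t+1}\|\le\sqrt{5b_{t+1}}+0.1$. Each wrongly rounded coordinate contributes at least $1/4$ to the square of this norm. Since $h_{t+1}$ and $b_{t+1}$ are integers,
$$h_{t+1}\le22b_{t+1}\le704h_t^2/D\le h_t/16 .$$
Thus $\sum_tb_t\le k$, which maintains the induction hypothesis. Iterating gives $h_T\le k(704\eta)^{2^T-1}<1$, so $\hat w_T=x$. ∎

### A.4 Hidden chains

Both lower bounds use one construction. Their hypotheses imply
$$k\ell\le d\le N^{1/3}\ell,\qquad 2T\le k,\qquad T\le\ell,$$
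once $c$ is small enough. They also force $k$, and hence $N$, to exceed any prescribed constant. All $o(1)$ terms below are uniform as $N\to\infty$. Put $\epsilon=10^{-5}$ and $m_0=100T\log2q$.

**Chains.** A *chain* consists of disjoint nonempty blocks $V_0,\dots,V_p\subseteq[k]$ of sizes $n_a$, correlations $\rho_0,\dots,\rho_{p-1}\ge0$, and amplitudes $\alpha_0,\dots,\alpha_p>0$. Exactly $T+1$ blocks, including the first and last, are *layers*, denoted $A_0,\dots,A_T$ in order. The other blocks are *masks*, and no two masks are adjacent. Elements of $[k]$ in no block are *spare*. We require:

- **(i)** $\alpha_a=\rho_{a-1}\alpha_{a-1}+\rho_a\alpha_{a+1}$ for $1\le a\le p$, omitting the last term when $a=p$.
- **(ii)** $\rho_a^2d\le\epsilon\ell\max(n_a,n_{a+1})$ for $0\le a<p$.
- **(iii)** Each mask is at least as large as its neighbors. If there is a mask, every layer has size at least $m_0$.

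**The planted corpus.** Let $y_a\in\mathbb R^k$ be supported on $V_a$. Its entries are $n_a^{-1/2}$ for a layer, and independent uniform signs times $n_a^{-1/2}$ for a mask. Define
$$\Sigma=I-\sum_{a<p}\rho_a\bigl(y_ay_{a+1}^\top+y_{a+1}y_a^\top\bigr).$$
This matrix has unit diagonal. By (ii), $\rho_a^2\le\epsilon$, so $\|\Sigma-I\|\le0.01$.

Given the signs, let $G=[g_1,\dots,g_k]\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,\Sigma)$ rows. Split $[N]$ into $k$ pools of size at least $\lfloor N/k\rfloor$, and put $g_i$ at a uniformly random position of pool $i$. These positions form $S$. Fill the other positions with independent standard Gaussian *background* vectors, and normalize all columns to obtain $U$. Finally, set
$$v_0=\sum_a\alpha_aGy_a,\qquad\tilde v=v_0+\sum_{i\text{ in a mask or spare}}g_i .$$
Condition (i) gives $\Sigma\sum_a\alpha_ay_a=(\alpha_0-\rho_0\alpha_1)y_0$. Hence, given the signs,
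$$v_0\text{ is uncorrelated with every }g_i\text{ with }i\notin A_0.\tag{5}$$

Since $d\ge k\ell$, standard Gaussian concentration gives, with probability $1-o(1)$,
$$\|G\|\le4\sqrt d,\qquad0.995\le\|g_i\|/\sqrt d\le1.005\quad(i\in[k]).\tag{6}$$

**Lemma 3.** *The law of $U$ is within total variation distance $N^{-1/4}$ of that of a random corpus.*

*Proof.* Fix the signs and consider the columns before normalization. Generate the spare vectors first, and then the blocks in order of increasing size.

A vector $g_i$ in $V_a$ is correlated with earlier vectors only through adjacent blocks of size at most $n_a$. By (ii), the vector of these covariances has squared norm at most $2\epsilon\ell/d$. So the conditional law $\nu$ of $g_i$ given the earlier vectors is $\mathcal N(Rz,(1-R^2)I)$, where $z$ is standard Gaussian and $R^2\le3\epsilon\ell/d$. With $\gamma=\mathcal N(0,I)$, a Gaussian integral gives
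$$\mathbb E_z\bigl[1+\chi^2(\nu\|\gamma)\bigr]=(1-R^2)^{-d}\le N^{6\epsilon}.$$

Given $z$, the likelihood ratio of pool $i$ against an independent standard Gaussian pool is the average of $d\nu/d\gamma$ over its members. Its $\chi^2$ divergence is therefore at most $\chi^2(\nu\|\gamma)/\lfloor N/k\rfloor$.

Apply the chain rule for relative entropy over the pools, its convexity, and the bound $\mathrm{KL}\le\chi^2$. The total relative entropy is at most $2k^2N^{6\epsilon-1}\le N^{-1/2}$. Pinsker's inequality and averaging over the signs finish the proof. ∎

**Lemma 4.** *Run any $(T,q,M)$-scheme on the planted corpus, with a fixed multiple of $\tilde v$ as its query. With probability at least $1-2^{-98}-o(1)$, no document of $A_T$ is returned.*

*Proof.* Normalize all probes and put $\tau=\sqrt{\ell/d}$.

*Step 1: the background fills every list.* We claim that, with probability $1-o(1)$,
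$$\text{for every unit }r,\text{ at least }M\text{ background documents have score at least }\tau.\tag{7}$$
Fix $r$ and let $g$ be standard Gaussian. Consider the event that $r^\top g\in[1.05\sqrt\ell,1.06\sqrt\ell]$ and the part of $g$ orthogonal to $r$ has squared norm at most $d$. It has probability at least $N^{-0.57}$. Since $d\ge100\ell$, it implies $r^\top g/\|g\|\ge1.01\tau$.

The number of such background documents is binomial with mean at least $N^{0.42}$. It is below $M$ with probability at most $\exp(-N^{0.42}/8)$. A union bound over a $0.01\tau$-net of the sphere, of size at most $e^{d\ell}\le\exp(N^{1/3}\ell^2)$, proves (7).

*Step 2: a censored run.* Consider the run in which the calls of round $t$ are answered with $A_t,\dots,A_T$ removed from the corpus. Its probes in round $t$ are determined by the following information, denoted $\mathcal K_t$:

- the scheme's randomness, the planted positions, and the background and spare vectors;
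- $v_0$ and all vectors in masks;
- the vectors in $A_0,\dots,A_{t-2}$.

Let the *front* consist of $v_0$ and the vectors in blocks before $A_{t-1}$. Let the *back* consist of the vectors in blocks after $A_{t-1}$. Given the signs, the front and back are jointly Gaussian. They are uncorrelated by (5) and the form of $\Sigma$.

The law of the front depends only on the signs of its own masks, and the same holds for the back. Hence the front is independent of the pair formed by the back and its signs. Furthermore, the vectors in the back masks are independent standard Gaussians whatever the signs are, because masks are not adjacent.

It follows that the signs of the back masks are still uniform given $\mathcal K_t$. Given $\mathcal K_t$ and these signs, a vector $g_j$ with $j\in A_l$ and $l\ge t$ is Gaussian, with covariance at most $I$ and mean
$$\mu_l=-|A_l|^{-1/2}\sum_{V_a\text{ a mask adjacent to }A_l}\rho_{(a,l)}\,Gy_a .$$
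Here $\rho_{(a,l)}$ is the correlation on the edge between the two blocks.

*Step 3: removed documents score too low.* Let $r$ be a probe of round $t$ in the censored run, and let $j\in A_l$ with $l\ge t$. Then
$$\Pr\bigl(r^\top(g_j-\mu_l)>0.94\sqrt\ell\bigr)\le N^{-0.44}.$$
There are at most $kqT\le N^{1/3}\ell$ pairs of a probe and a document, so these events have total probability $o(1)$.

If there are no masks, then $\mu_l=0$. Otherwise, consider the $\mathcal K_t$-measurable event that every mask matrix $G_{V_a}$ has norm at most $4\sqrt d$, which is implied by (6). On this event, $r^\top\mu_l$ is a sum of independent signs whose squared coefficients add up to at most $32\epsilon\ell/m_0$, by (ii) and (iii). Hoeffding's inequality gives
$$\Pr\bigl(r^\top\mu_l>0.05\sqrt\ell\bigm|\mathcal K_t\bigr)\le e^{-m_0}.$$
There are at most $qT^2\le(2q)^{2T}$ pairs of a probe and a layer. Their total probability is at most $(2q)^{-98T}\le2^{-98}$.

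Outside these events, and under (6), every removed document has score at most $0.99\sqrt\ell/(0.995\sqrt d)<\tau$. By (7), removing it changes no answer. By induction on the rounds, the censored run equals the actual run. The censored run never returns a document of $A_T$. ∎

**Passing to a random corpus.** Suppose that a fixed multiple of $\tilde v$ is a query $Ux+\xi$ of the required type with probability $1-o(1)$. Draw a random corpus, and then draw $(x,\xi)$ from its conditional law given $U$ in the planted model. If the result is not of the required type, replace it by any pair that is.

By Lemma 3, this changes the joint law by $o(1)$ in total variation. By Lemma 4, every scheme then misses a relevant document with probability at least $0.9$. It remains to construct the two chains.

### A.5 Proof of Theorem 2

Take $p=2T-1$. The layers are $A_0=V_0$ and $A_l=V_{2l-1}$ for $1\le l\le T$. The blocks $V_2,V_4,\dots,V_{2T-2}$ are masks. Give $A_0$ and each mask the size $n=\lfloor k/(2T)\rfloor\ge k/(4T)$. Set every correlation equal to $\rho=\sqrt{\epsilon n\ell/d}$. Each edge has an endpoint of size $n$, so (ii) holds.

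Solve (i) backwards from $\alpha_p$, and normalize so that $\alpha_0=\sqrt n$. The relations $\alpha_{p-1}=\alpha_p/\rho$ and $\alpha_{a-1}=\alpha_a/\rho-\alpha_{a+1}$ give, by induction,
$$\rho\le\alpha_a/\alpha_{a-1}\le2\rho .$$
In particular, $\alpha_p^2\ge n\rho^{2(2T-1)}$. This is at least $m_0$ provided that
$$d\le\epsilon n\ell\,(n/m_0)^{1/(2T-1)}.$$
Since $(400T^2)^{1/(2T-1)}\le400$, that condition follows from the hypothesis when $c\le\epsilon/1600$.

For odd $a$, set $n_a=\lceil\alpha_a^2\rceil$. These sizes are at least $m_0$, and their sum is at most $2n\sum_{a\ge1}(4\rho^2)^a\le n$. Thus (iii) holds, and the blocks use at most $(T+1)n\le k$ elements.

Write $\tilde v=\sum_i\omega_ig_i$. The coefficients are as follows:

- On a layer, $\omega_i=\alpha_a/\sqrt{n_a}\in[0.99,1]$, because $\alpha_a^2\ge m_0>69$.
- On a mask, $|\omega_i-1|=\alpha_a/\sqrt n\le4\epsilon$.
- On a spare element, $\omega_i=1$.

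Under (6), the vector $v=1.5\,\tilde v/\sqrt d$ equals $Ux$ with $x_i=1.5\,\omega_i\|g_i\|/\sqrt d\in[1.47,1.51]$. It is a weighted query with $\xi=0$, and Section A.4 applies. ∎

### A.6 Proof of Theorem 3(b)

Take $p=T$ and no masks. Put $D'=d/(\epsilon\ell)$, and define
$$n_0=\lfloor k/2\rfloor,\qquad n_{a+1}=\lfloor n_a^2/D'\rfloor .$$
Since $d\ge k\ell$, we have $n_{a+1}\le\epsilon n_a$, so the total size is at most $k$.

To see that the blocks are nonempty, consider the decreasing sequence $f_a=2D'(n_0/2D')^{2^a}$. The inequality $f_T\ge1$ is equivalent to $2D'\le n_0^{1+1/(2^T-1)}$, which follows from the hypothesis when $c\le\epsilon/18$. If $a<T$ and $n_a\ge f_a$, then $n_a^2/D'\ge2f_{a+1}\ge2$, so $n_{a+1}\ge f_{a+1}$. Hence $n_T\ge1$.

Set $\alpha_a=\sqrt{n_a}$ and solve (i) backwards for the correlations. Induction gives $0\le\rho_a\le\alpha_{a+1}/\alpha_a$. Therefore $\rho_a^2\le n_{a+1}/n_a\le n_a/D'$, which is (ii).

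Here $\tilde v=\sum_{i\in[k]}g_i$. The query $v=\tilde v/\sqrt d$ equals $U\mathbf 1_S+U_S\zeta$, where $\zeta_i=\|g_i\|/\sqrt d-1$. We have $\mathbb E\|\zeta\|^2\le2k/d\le2/\ell$, and (6) gives $\|U_S\|\le5$. By Markov's inequality, $\xi=U_S\zeta$ has norm at most $1/20$ with probability $1-o(1)$. So $v$ is an unweighted query, and Section A.4 applies. ∎
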